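# THE VISCOSITY ALTERNATING RESOLVENT ALGORITHM WITH RELAXATION FACTORS TENDING TO TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity alternating resolvent algorithm is known to converge strongly to a common zero of two maximal monotone operators when its relaxation factors stay away from 2. We determine how close to 2 they may come, assuming that the step sizes are bounded away from zero and that the two viscosity weights vary slowly and have limiting proportions. For four classes of problems we give necessary and sufficient conditions on the limiting parameters for convergence throughout the class. For subdifferentials, asymptotically equal weights $\alpha_n$ and a $q$-contraction, both factors may be as large as $2-c\alpha_n$ with $c>1+q$. The constant is sharp, and pure reflections are included. For general maximal monotone operators this is false. For these operators, with constant step sizes and a contraction condition on the parameters, we identify the limits of the even and odd iterates.

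**Keywords.** Alternating resolvent algorithm; Monotone operators; Over-relaxation; Peaceman–Rachford splitting; Viscosity.

**2020 MSC.** 47H05, 47J25, 65K05.

## 1. INTRODUCTION

The convex feasibility problem asks for a point in an intersection of closed convex sets. We consider its operator version in a real Hilbert space $H$: find
$$x\in S:=A^{-1}(0)\cap B^{-1}(0), \tag{1.1}$$
where $A$ and $B$ are maximal monotone. The alternating resolvent algorithm applies $J^A_{\beta_n}=(I+\beta_nA)^{-1}$ and $J^B_{\mu_n}=(I+\mu_nB)^{-1}$ in turn. Since it need not converge in norm, one adds a small multiple of a fixed vector (an anchor) or of a contraction (a viscosity term).

In 2002, Xu [12] proved the strong convergence of such a scheme for one operator. In 2012, Boikanyo and Moroşanu [5] treated two operators, with an anchor in both half-steps and relaxation factors in $(0,1)$. In 2017, Cui and Ceng [6] allowed a contraction and factors in $(0,2)$ for one operator. In 2019, Boikanyo and Makgoeng [4] did so for two operators under a relative error criterion.

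In 2024, Yao and Wang [14] studied the algorithm
$$x_{2n+1}=\alpha_nf(x_{2n})+\delta_nx_{2n}+\gamma_nJ^A_{\beta_n}x_{2n}+e_n,\quad n\ge0, \tag{1.2}$$
$$x_{2n}=\lambda_nf(x_{2n-1})+\rho_nx_{2n-1}+\sigma_nJ^B_{\mu_n}x_{2n-1}+e'_n,\quad n\ge1, \tag{1.3}$$
where $f:H\to H$ is a $q$-contraction, $q\in[0,1)$, and $\alpha_n+\delta_n+\gamma_n=\lambda_n+\rho_n+\sigma_n=1$. They proved strong convergence to the unique point $z=P_Sf(z)$ under conditions that include
$$\limsup_{n\to\infty}\gamma_n<2,\qquad \limsup_{n\to\infty}\sigma_n<2. \tag{1.4}$$

Condition (1.4) keeps the algorithm away from the Peaceman–Rachford iteration [8]. For one operator and a constant step size, Halpern's iteration tolerates the reflection $2J-I$; see [12] and, for a recent treatment, [13]. For two operators, the composition of the reflections can have fixed points outside $S$, so Bauschke's theorem on cyclic Halpern iterations [3] does not apply. Sharp thresholds for a different degeneration, that of vanishing resolvent parameters, were recently obtained by Sulaver [10].

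In this paper, we ask how close to 2 the factors in (1.2)–(1.3) may come, and whether the two viscosity terms can supply the damping that is lost. We answer both questions for slowly varying weights with limiting proportions; the precise assumptions are (C1)–(C4) in Section 3. When $\lambda_n/\alpha_n\to1$, the classification in Theorem 3.2 has the following consequences.

- For subdifferentials, with any step sizes bounded away from zero, it suffices that $\gamma_n,\sigma_n\le2-c\alpha_n$ with $c>1+q$.
- For general operators and constant step sizes, one of the gaps $2-\gamma_n$, $2-\sigma_n$ has to be of larger order than $\alpha_n$. The other may then be $c\alpha_n$ with $c>1-\sqrt{1-q^2}$.
- For general operators and variable step sizes, both gaps have to be of larger order than $\alpha_n$.

Both constants are sharp, and the first statement depends on the weights being asymptotically equal. Theorem 3.5 describes the limit when both gaps have the order of the weights.

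## 2. PRELIMINARIES

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For a nonempty closed convex set $C$, we denote its projection, indicator function and normal cone by $P_C$, $\iota_C$ and $N_C$. A *subdifferential* always means that of a proper, lower semicontinuous, convex function. The reflection $R^A_\beta=2J^A_\beta-I$ is nonexpansive. We regard $\mathbb C$ as a real Hilbert space, and we often use the inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle. \tag{2.1}$$

**Lemma 2.1.** [7] *A $q$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $q$-Lipschitz extension to the whole space.*

**Lemma 2.2.** [12] *Let $u_n\ge0$ satisfy $u_{n+1}\le(1-\tau_n)u_n+\tau_nt_n+\varepsilon_n$, where $\tau_n\in(0,1)$, $\sum\tau_n=\infty$, $\limsup t_n\le0$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $u_n\to0$.*

The next two lemmas adapt, respectively, the averaging argument of Shioji and Takahashi [9] and a standard step in the proof of Baillon's ergodic theorem [2].

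**Lemma 2.3.** *Let $0<\theta_n\to0$, $\sum\theta_n=\infty$ and $\theta_{n+1}/\theta_n\to1$. Let $u_n\ge0$ satisfy, for large $n$,*
$$u_{n+1}\le(1-\kappa\theta_n)u_n+\theta_nt_n+\varepsilon_n,$$
*where $\kappa>0$, $\{t_n\}$ is bounded above, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. If $u_n\not\to0$, then there is $\eta>0$ such that, for every $N\ge1$,*
$$\frac1N\sum_{j=n}^{n+N-1}t_j\ge\eta\quad\text{for infinitely many }n.$$

*Proof.* Take $0<\eta<\kappa\limsup u_n$, and suppose that for some $N$ these means are eventually below $\eta$. Iterating the inequality gives
$$u_{n+N}\le(1-\kappa\Theta_n)u_n+\Theta_n\tilde t_n+\sum_{j=n}^{n+N-1}\varepsilon_j,\qquad 1-\kappa\Theta_n=\prod_{j=n}^{n+N-1}(1-\kappa\theta_j).$$
Here $\Theta_n\sim N\theta_n$, and $\tilde t_n$ is a convex combination of $t_n,\dots,t_{n+N-1}$ whose weights tend to $1/N$. If $M>\eta$ is an upper bound for $\{t_n\}$, then $M-\tilde t_n\ge(1-o(1))(M-\eta)$. Hence $\limsup\tilde t_n\le\eta$. Apply Lemma 2.2 to $(u_n-\eta/\kappa)_+$ along each residue class modulo $N$. This gives $\limsup u_n\le\eta/\kappa$, a contradiction. $\square$

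**Lemma 2.4.** *Let $T,T':H\to H$ be nonexpansive, let $\{x_n\}$ be bounded, and let $I_N$ consist of $N$ consecutive positive integers. Suppose that, along a sequence $N\to\infty$,*
$$\max_{j\in I_N}\big(\|x_{2j+1}-Tx_{2j}\|+\|x_{2j}-T'x_{2j-1}\|\big)\to0,$$
*and that the means of $x_{2j}$ and $x_{2j-1}$ over $I_N$ converge weakly to $X$ and $Y$, respectively. Then $Y=TX$ and $X=T'Y$.*

*Proof.* Uniformly for $j\in I_N$,
$$\|x_{2j+1}-TX\|^2-\|x_{2j-1}-Y\|^2+\|x_{2j}-T'Y\|^2-\|x_{2j}-X\|^2\le o(1).$$
Take the mean over $I_N$. Replacing $x_{2j+1}$ by $x_{2j-1}$ changes it by $O(1/N)$. The left side is then a continuous affine function of $(x_{2j},x_{2j-1})$. In the limit we obtain $\|Y-TX\|^2+\|X-T'Y\|^2\le0$. $\square$

## 3. MAIN RESULTS

In (1.2)–(1.3), let $\alpha_n,\lambda_n\ge0$ and $\gamma_n,\sigma_n>0$, and let $\theta_n=\alpha_n+\lambda_n$ be positive for large $n$. We assume the following.

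- **(C1)** $\theta_n\to0$, $\sum\theta_n=\infty$, $\theta_n/\gamma_n\to0$, $\theta_n/\sigma_n\to0$, $\inf\beta_n>0$ and $\inf\mu_n>0$.
- **(C2)** $\theta_{n+1}/\theta_n\to1$, $\alpha_n/\theta_n\to w_1$ and $\lambda_n/\theta_n\to w_2$.
- **(C3)** $c_1:=\liminf(2-\gamma_n)/\theta_n$ and $c_2:=\liminf(2-\sigma_n)/\theta_n$ lie in $(-\infty,\infty]$.
- **(C4)** $\|e_n\|+\|e'_n\|\le o(\theta_n)+\varepsilon_n$, where $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$.

The hypotheses of [14] imply (C1), and (1.4) gives $c_1=c_2=\infty$. Condition (C2) is not needed in [14]. Some regularity is to be expected at the endpoint, since without it Halpern's iteration can fail for a single nonexpansive map [11]. Under (C2), condition (C4) covers all the error criteria of [14].

For $\varphi,\psi\in[0,\pi/2]$, with the convention $\infty\cdot0=0$, put
$$\Lambda(\varphi,\psi)=1+(c_1-2w_1)\sin^2\varphi+(c_2-2w_2)\sin^2\psi,$$
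$$W(\varphi,\psi)=|w_1e^{2i\varphi}+w_2e^{2i\psi}|,\qquad \Phi=\Lambda-qW.$$
We replace (1.4) by two conditions:

- **(H1)** $\Phi>0$ on $[0,\pi/2]^2$;
- **(H2)** $w_1=w_2$ or $\max\{c_1,c_2\}=\infty$.

We call the passage from $x_{2n-1}$ to $x_{2n+1}$ *round $n$*. Deleting the first half-step of the algorithm interchanges $(A,w_1,c_1)$ and $(B,w_2,c_2)$, and replaces $\theta_n$ by $\alpha_n+\lambda_{n+1}\sim\theta_n$. All the conditions are preserved, so we may assume $c_1\le c_2$ when convenient.

**Theorem 3.1.** *Let $A$ and $B$ be maximal monotone with $S\ne\emptyset$, and let $\{x_n\}$ be generated by (1.2)–(1.3). Assume (C1)–(C4), (H1) and (H2). Then $x_n\to z=P_Sf(z)$ in each of the following cases:*

(I) *$A$ is a subdifferential or $c_1=\infty$, and $B$ is a subdifferential or $c_2=\infty$;*

(II) *$\beta_n\equiv\beta$, $\mu_n\equiv\mu$, and either $\max\{c_1,c_2\}=\infty$ or $(\beta A+\mu B)^{-1}(0)=S$.*

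*Proof.* We may assume $c_1\le c_2$ and, after a translation, $z=0$. Put $v=f(0)$ and $g=f-v$. Then $\langle v,y\rangle\le0$ for all $y\in S$. The set where $\Phi$ is finite is compact, and $\Phi$ is continuous on it, so $\kappa:=\min\Phi>0$. Denote $s_n=\|x_{2n-1}\|$ and
$$p_n=J^A_{\beta_n}x_{2n},\quad a_n=x_{2n}-p_n,\qquad p'_n=J^B_{\mu_n}x_{2n-1},\quad a'_n=x_{2n-1}-p'_n.$$
The letter $K$ stands for constants independent of $n$.

*Step 1. The basic inequality.*

By monotonicity, $\langle a_n,p_n\rangle\ge0$ and $\langle a'_n,p'_n\rangle\ge0$. Hence $\|a_n\|\le\|x_{2n}\|$ and $\|a'_n\|\le s_n$. We have
$$x_{2n+1}=x_{2n}-\gamma_na_n+\alpha_n(f(x_{2n})-x_{2n})+e_n, \tag{3.1}$$
and similarly for $x_{2n}$. The factors are bounded by (C3), so
$$\|x_{2n}\|+\|x_{2n+1}\|\le Ks_n+o(1). \tag{3.2}$$
Put $m_n=(\lambda_nx_{2n}+\alpha_nx_{2n+1})/\theta_n$ and
$$D_n=2\gamma_n\langle a_n,p_n\rangle+2\sigma_n\langle a'_n,p'_n\rangle+\gamma_n(2-\gamma_n)\|a_n\|^2+\sigma_n(2-\sigma_n)\|a'_n\|^2,$$
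$$\theta_nQ_n=D_n+2\lambda_n\langle x_{2n-1}-g(x_{2n-1}),x_{2n}\rangle+2\alpha_n\langle x_{2n}-g(x_{2n}),x_{2n+1}\rangle.$$
Note that
$$\|x_{2n}-\gamma_na_n\|^2=\|x_{2n}\|^2-2\gamma_n\langle a_n,p_n\rangle-\gamma_n(2-\gamma_n)\|a_n\|^2.$$
Applying (2.1) to both half-steps therefore yields
$$s_{n+1}^2\le s_n^2-\theta_nQ_n+2\theta_n\langle v,m_n\rangle+K(1+s_n)(\|e_n\|+\|e'_n\|). \tag{3.3}$$

*Step 2. Along any subsequence on which $Q_n/(1+s_n)^2$ is bounded above, we have*
$$\begin{gathered}\langle a_n,p_n\rangle=o((1+s_n)^2),\qquad(2-\gamma_n)a_n=o(1+s_n),\\ x_{2n+1}=p_n-a_n+o(1+s_n),\qquad a_n=o(1+s_n)\ \text{ if }c_1=\infty.\end{gathered} \tag{3.4}$$
*The same holds with $a'_n,p'_n,\sigma_n,x_{2n},c_2$ in place of $a_n,p_n,\gamma_n,x_{2n+1},c_1$.*

By (3.2), $D_n\le K\theta_n(1+s_n)^2$ on such a subsequence. By (C3), each of the four terms of $D_n$ is at least $-K\theta_n(1+s_n)^2$. So each term is $O(\theta_n(1+s_n)^2)$. Dividing by $\gamma_n$ and using $\theta_n/\gamma_n\to0$ gives the first two relations, and (3.1) gives the third. If $c_1=\infty$, then for large $n$
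$$\gamma_n(2-\gamma_n)/\theta_n\ge\min\{\gamma_n,2-\gamma_n\}/\theta_n\to\infty,$$
which gives the fourth. The argument for $B$ is the same.

*Step 3. We show that $(\kappa s_n^2-Q_n)_+\to0$.*

Suppose that $\kappa s_n^2-Q_n\ge\epsilon>0$ along a subsequence. Since $Q_n\ge-Ks_n^2-o(1)$, we have $\liminf s_n>0$ there. Thus Step 2 applies with $s_n$ in place of $1+s_n$. Suppressing $n$, write
$$y_k=x_{2n-1+k}/s_n\quad(k=0,1,2),\qquad g_k=g(x_{2n-1+k})/s_n\quad(k=0,1).$$
By Step 2, $\|y_k\|\to1$. Pass to a further subsequence on which
$$\|a_n\|/s_n\to\sin\varphi,\qquad\|a'_n\|/s_n\to\sin\psi,\qquad w_2\langle g_0,y_1\rangle+w_1\langle g_1,y_2\rangle\to\Gamma,$$
where $\varphi,\psi\in[0,\pi/2]$. Then $\langle y_0,y_1\rangle\to\cos2\psi$ and $\langle y_1,y_2\rangle\to\cos2\varphi$. If $\varphi>0$, then (3.4) forces $\gamma_n\to2$ and $c_1<\infty$, and likewise for $\psi$. Consequently,
$$\kappa\ge\liminf Q_n/s_n^2\ge2\big(\Lambda(\varphi,\psi)-\Gamma\big).$$
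We obtain a contradiction by showing that $\Lambda(\varphi,\psi)-\Gamma\ge\kappa$.

If $c_2=\infty$, then $\psi=0$, so $g_0-g_1\to0$. Hence
$$\Gamma\le q\lim\|w_2y_1+w_1y_2\|=qW(\varphi,0),$$
as required.

If $c_2<\infty$, then $w_1=w_2=1/2$ by (H2), and
$$\Gamma=\lim\Big[\Big\langle\frac{g_0+g_1}2,\frac{y_1+y_2}2\Big\rangle+\Big\langle\frac{g_0-g_1}2,\frac{y_1-y_2}2\Big\rangle\Big].$$
Since $\|g_0-g_1\|\le q\|y_0-y_1\|$, we may assume that $\|g_0-g_1\|/2\to q\sin\chi$ with $0\le\chi\le\psi$. The parallelogram law gives $\limsup\|g_0+g_1\|/2\le q\cos\chi$. Therefore $\Gamma\le q\cos(\varphi-\chi)$.

When $\psi\le\varphi$, this is at most $q\cos(\varphi-\psi)=qW(\varphi,\psi)$, as required. When $\psi>\varphi$, define $\xi$ by $2\sin^2\xi=\sin^2\varphi+\sin^2\psi$. Since $c_1\le c_2$,
$$\Lambda(\varphi,\psi)-\Gamma\ge\Lambda(\xi,\xi)-q=\Phi(\xi,\xi)\ge\kappa.$$

*Step 4. The sequence $\{x_n\}$ is bounded.*

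By (3.2), (3.3), Step 3 and Young's inequality,
$$s_{n+1}^2\le(1-\kappa\theta_n/2)s_n^2+K\theta_n+K\varepsilon_n(1+s_n^2).$$
Thus $M_n=\max\{s_n^2,2K/\kappa,1\}$ satisfies $M_{n+1}\le(1+2K\varepsilon_n)M_n$ for large $n$. Hence $\{s_n\}$ is bounded, and so is $\{x_n\}$ by (3.2).

*Step 5. The sequence $\{x_n\}$ converges to $0$.*

Inequality (3.3) now gives
$$s_{n+1}^2\le(1-\kappa\theta_n)s_n^2+\theta_nt_n+K\varepsilon_n,\qquad t_n=2\langle v,m_n\rangle-(Q_n-\kappa s_n^2)_++o(1).$$
Suppose that $s_n\not\to0$, and take $\eta$ from Lemma 2.3. For each $N$ there are arbitrarily late intervals of length $N$ on which $t_j$ has mean at least $\eta$. On these intervals $Q_j\le KN$, so Step 2 applies for fixed $N$. Choose one of them, $I_N$, so late that all the $o(\cdot)$ terms in Step 2 are at most $1/N$ on it, and $\min I_N\ge N$.

Along a subsequence, the means of $x_{2j}$ and $x_{2j-1}$ over $I_N$ converge weakly to some $X$ and $Y$. The means of $x_{2j+1}$ also converge weakly to $Y$. Put $p=(X+Y)/2$ and $a=(X-Y)/2$. By Step 2, the means of $p_j,p'_j,a_j,a'_j$ converge weakly to $p,p,a,-a$, respectively. In particular, $a=0$ if $c_2=\infty$.

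The means of $m_j$ converge weakly to $p+(w_2-w_1)a$, which equals $p$ by (H2). Hence $2\langle v,p\rangle\ge\eta$. It remains to show that $p\in S$, which is then a contradiction.

Consider case (I). If $A=\partial F$, then $0$ minimizes $F$, and
$$F(p_j)-F(0)\le\langle a_j,p_j\rangle/\beta_j\to0$$
uniformly on $I_N$. By convexity and weak lower semicontinuity, $p$ minimizes $F$. If instead $c_1=\infty$, then $a_j\to0$ uniformly on $I_N$. For $y^*\in Ay$, averaging the inequality $\langle y^*-a_j/\beta_j,y-p_j\rangle\ge0$ gives $\langle y^*,y-p\rangle\ge0$. So $0\in Ap$ by maximality. In the same way $0\in Bp$.

In case (II), Lemma 2.4 gives $Y=R^A_\beta X$ and $X=R^B_\mu Y$. This means $a\in\beta Ap$ and $-a\in\mu Bp$. Either $a=0$ or $(\beta A+\mu B)^{-1}(0)=S$, and in both cases $p\in S$.

Thus $s_n\to0$, and $x_n\to0$ by (3.2). $\square$

We next show that these conditions are exact. Fix $q\in[0,1)$, numbers $w_1,w_2\ge0$ with sum 1, and $c_1,c_2\in(-\infty,\infty]$. Call them *admissible* for a class of problems if $x_n\to z$ for every problem of the class with $S\neq\emptyset$ (in any Hilbert space), every $q$-contraction, every $x_0$, and all sequences satisfying (C1)–(C4) with these constants.

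**Theorem 3.2.** *The admissible constants are exactly the following.*

| | Operators | Step sizes | Admissible if and only if |
|---|---|---|---|
| (a) | maximal monotone | variable | $c_1=c_2=\infty$ |
| (b) | maximal monotone | constant | (H1) and $\max\{c_1,c_2\}=\infty$ |
| (c) | maximal monotone, $(\beta A+\mu B)^{-1}(0)=S$ | constant | (H1) and (H2) |
| (d) | subdifferentials | variable | (H1) and (H2) |

*Proof.* Sufficiency follows from Theorem 3.1, since (H1) is automatic when $c_1=c_2=\infty$. For necessity we take zero errors and
$$\alpha_n=w_1\theta_n,\quad\lambda_n=w_2\theta_n,\quad\gamma_n=2-c_1\theta_n,\quad\sigma_n=2-c_2\theta_n, \tag{3.5}$$
where $c_k\theta_n$ is replaced by $\sqrt{\theta_n}$ if $c_k=\infty$. In Steps 1–3, $\theta_n=1/(n+n_0)$ with $n_0$ large.

*Step 1. An obstruction from periodic orbits.*

Suppose that $c_1<\infty$ or $A=0$, and that $c_2<\infty$ or $B=0$. Let $\{y_n\}$ be periodic, with $y_{2n}=R^B_{\mu_n}y_{2n-1}$ and $y_{2n+1}=R^A_{\beta_n}y_{2n}$. Let $u$ be the mean of $w_2y_{2n}+w_1y_{2n+1}$ over a period. We claim that if $u\notin S$, then $x_n\not\to z$ for $f\equiv u$.

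Indeed, $x_n\to z$ would give $a_n,a'_n\to0$. By (3.1),
$$x_{2n+1}=R^A_{\beta_n}x_{2n}+\alpha_n(u-z)+o(\theta_n),$$
and similarly for $x_{2n}$. Then (2.1) yields
$$\|x_{2n+1}-y_{2n+1}\|^2\le\|x_{2n-1}-y_{2n-1}\|^2-2\theta_n\langle u-z,w_2y_{2n}+w_1y_{2n+1}-z\rangle+o(\theta_n).$$
The inner product is periodic in $n$, with mean $\|u-z\|^2>0$. Summing over $n$ drives the left side to $-\infty$, which is absurd.

*Step 2. Necessity of the conditions other than (H1).*

Suppose that (H2) fails. Take $A=B=N_{\{0\}}$ on $\mathbb R$, unit steps, and $y_n=(-1)^n$. Then $u=w_2-w_1\notin S$. This problem belongs to all four classes.

Suppose that $w_1=w_2$ and $c_1,c_2<\infty$. Take constant steps and any pair for which $a\in\beta Ap$ and $-a\in\mu Bp$ at some $p\notin S$. An example is $Ax=ix$, $Bx=-ix$ on $\mathbb C$ with $\beta=\mu=1$. The orbit $y_n=p+(-1)^na$ has $u=p$. So (b) requires $\max\{c_1,c_2\}=\infty$.

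Suppose that $c_1<\infty$. Take $Ax=-ix$ and $B=0$ on $\mathbb C$, and let $\beta_n$ run periodically through $1,2,3$. Since $R^A_\beta=(1+i\beta)/(1-i\beta)$, there is a periodic orbit
$$1\mapsto i\mapsto(-4-3i)/5\mapsto1,$$
with $u=(1+2i)/15\notin S=\{0\}$. By symmetry, (a) requires $c_1=c_2=\infty$.

*Step 3. Necessity of (H1) in (b) and (c).*

Let $\Phi(\varphi,\psi)\le0$. Then $(\varphi,\psi)\ne(0,0)$, and an angle is zero if its $c_k$ is infinite. On $\mathbb C$, take unit steps, $Ax=-i(\tan\varphi)x$ and $Bx=-i(\tan\psi)x$, using $N_{\{0\}}$ for the angle $\pi/2$. The reflections are multiplications by $e^{2i\varphi}$ and $e^{2i\psi}$, and $(A+B)^{-1}(0)=S=\{0\}$.

Let $x_0=1$ and $f(x)=\zeta x$, where $|\zeta|=q$ and $\zeta(w_1e^{-2i\varphi}+w_2e^{-2i\psi})=qW(\varphi,\psi)$. Then
$$x_{2n+1}=e^{2i\varphi}\Big[1+\frac{2-\gamma_n}2(e^{-2i\varphi}-1)+\alpha_n(\zeta-1)e^{-2i\varphi}\Big]x_{2n},$$
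and similarly for $x_{2n}$. The brackets are $1+O(\theta_n)$, so they do not vanish. Taking real parts of their logarithms gives
$$\log|x_{2n+1}/x_{2n-1}|=-\theta_n\Phi(\varphi,\psi)+O(\theta_n^2).$$
Since $\sum\theta_n^2<\infty$, we conclude that $x_n\not\to0$.

*Step 4. Necessity of (H1) in (d): the problem.*

By Step 2 we may assume (H2), and also $c_1\le c_2$. Let $\Phi(\varphi,\psi)\le0$. Then $c_1<\infty$, and we may take $\psi\le\varphi$. Indeed, $\psi=0$ if $c_2=\infty$; otherwise $w_1=w_2$, and putting the larger angle first does not increase $\Phi$. In particular $\varphi>0$. We construct an unbounded orbit in $\mathbb R^3$, using the step sizes to steer it repeatedly into a direction of growth.

Consider the lines and planes
$$\ell_1=\mathbb R(1,0,0)\subset E_1=\ell_1+\mathbb R(0,\cos1,\sin1),\qquad \ell_2=\mathbb R(\cos1,\sin1,0)\subset E_2=\mathbb R^2\times\{0\}.$$
Let $A=\partial(\iota_{E_1}+d(\cdot,\ell_1))$ and $B=\partial(\iota_{E_2}+d(\cdot,\ell_2))$. Then $S=\ell_1\cap\ell_2=\{0\}$. The point $J^A_\beta x$ is obtained by moving $P_{E_1}x$ towards $P_{\ell_1}x$ by the distance $\min\{\beta,d(P_{E_1}x,\ell_1)\}$. So the step size 1 produces $P_{E_1}x$ with an error at most 1, and the step size $1+\|x\|$ produces $P_{\ell_1}x$ exactly. The same holds for $B$.

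Write $R_E=2P_E-I$. The maps $R_{E_1}R_{E_2}$ and $R_{\ell_1}R_{\ell_2}$ are rotations through the angle 2 about the first and third axes. Since $2/\pi$ is irrational, the positive powers of each are dense among the rotations about its axis. By the Euler angle decomposition, finite products of the two maps are dense in $SO(3)$.

Put $s=\sin\psi$ and $t=(\sin^2\varphi-\sin^2\psi)^{1/2}$. Applying $R_{E_2}$ and $R_{\ell_1}$ in turn gives the 4-periodic orbit of unit vectors
$$y_0=(\cos\varphi,t,s),\quad y_1=(\cos\varphi,t,-s),\quad y_2=(\cos\varphi,-t,s),\quad y_3=(\cos\varphi,-t,-s).$$
We choose vectors $g_k$, with indices modulo 4, such that
$$\|g_k\|=q,\qquad\|g_k-g_l\|\le q\|y_k-y_l\|, \tag{3.6}$$
$$w_2\langle g_k,y_{k+1}\rangle+w_1\langle g_{k+1},y_{k+2}\rangle=qW(\varphi,\psi)\quad(k\text{ even}). \tag{3.7}$$

If $c_2<\infty$, let
$$g_k=q\Big[(\cos\psi,0,0)+\frac{\sin\psi}{\sin\varphi}(I-P_{\ell_1})y_{k+1}\Big].$$
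Then $\|g_k\|=q$ and $\langle g_k,y_{k+1}\rangle=q\cos(\varphi-\psi)$, which gives (3.7). The distances between the $y_k$ are $2\sin\psi$, $2\sin\varphi$ and $2t$. Shifting the indices by one interchanges the first two and preserves the third. This gives (3.6).

If $c_2=\infty$, then $y_0=y_1$ and $y_2=y_3$ lie in $E_2$. Let $\chi\in[-\varphi,\varphi]$ be a polar angle of $w_2y_1+w_1y_2$, with $\chi=0$ if this vector vanishes. Then $g_0=g_1=q(\cos\chi,\sin\chi,0)$ and $g_2=g_3=q(\cos\chi,-\sin\chi,0)$ satisfy (3.6) and (3.7).

By (3.6), $\langle g_k,g_l\rangle\ge q^2\langle y_k,y_l\rangle$. Hence $f(ry_k)=rg_k$, $r\ge0$, defines a $q$-Lipschitz map on the union of the rays. Extend it to $\mathbb R^3$ by Lemma 2.1, with values in $E_2$ if $c_2=\infty$.

*Step 5. Necessity of (H1) in (d): the step sizes.*

Take $\theta_n=n^{-1/2}$. Fix $m\ge1$, and use (3.5) with $c_1-1/m$ in place of $c_1$. This changes $\Phi(\varphi,\psi)$ to a number $-d<0$. We prove the following claim.

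> There is $n_m$ such that, if $n\ge n_m$ and $r:=\|x_{2n-1}\|\ge n$, then step sizes at least 1 can be chosen so that $\|x_{2n'-1}\|\ge n'$ for some $n'>n$.

Fix $\tau\in(0,1)$. In what follows, $n$ is large depending on $\tau$, and the constants in $O(\cdot)$ do not depend on $\tau$, $n$ or $r$.

By compactness, there is $N_0$ such that products of at most $N_0$ of our two rotations are $\tau^2$-dense in $SO(3)$. Since $\gamma_n,\sigma_n\to2$, $\theta_n\to0$ and $r\ge n$, the algorithm can reproduce any such product with an error $o(r)$. After at most $N_0$ rounds we are therefore within $2\tau^2r$ of $ry_0$.

Now run $N=\lfloor\tau\sqrt n\rfloor$ rounds with the step sizes that produce $P_{E_2}$ and $P_{\ell_1}$. Their weights $\theta_j$ have sum $\tau+o(1)$. Let $\tilde x_0=ry_0,\tilde x_1,\dots,\tilde x_{2N}$ be generated by the same half-steps with exact projections. These half-steps are $(1+O(\theta_n))$-Lipschitz, and the projection errors add up to $O(\sqrt n)=o(r)$. So the final iterate is within $O(\tau^2r)$ of $\tilde x_{2N}$.

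Write $\tilde x_{k+1}=R_k\tilde x_k+h_k(\tilde x_k)$, where $R_k$ is alternately $R_{E_2}$ and $R_{\ell_1}$. In the $A$ half-step of round $j$,
$$h_k(x)=\tfrac12(2-\gamma_j)(x-R_kx)+\alpha_j(f(x)-x),$$
and similarly in the $B$ half-step. If $c_2=\infty$, all $\tilde x_k$ lie in $E_2$, so the first term vanishes in the $B$ half-step and we omit it. In all cases $h_k(0)=0$ and $h_k$ is $O(\theta_n)$-Lipschitz. Hence $\|\tilde x_k-ry_k\|=O(\tau r)$, and
$$\langle\tilde x_{k+1},y_{k+1}\rangle=\langle\tilde x_k,y_k\rangle+\langle h_k(ry_k),y_{k+1}\rangle+O(\theta_n\tau r).$$
The products $\langle y_k,y_{k+1}\rangle$ are alternately $\cos2\psi$ and $\cos2\varphi$. Together with (3.7), this shows that the two terms $\langle h_k(ry_k),y_{k+1}\rangle$ of round $j$ add up to $\theta_jdr$. So the final iterate has norm at least $(1+d\tau-O(\tau^2))r$. For small $\tau$ and large $n$, this is at least $(1+d\tau/2)n\ge n+N_0+N$. The claim follows.

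We may assume that $n_m$ is strictly increasing in $m$. Start at round $n_1$ from a point of $\ell_1$ of norm $n_1$. After renumbering, this point is $x_1=x_0$, with $\alpha_0=0$. Apply the claim repeatedly, each time with the largest $m$ for which $n_m\le n$. Then $(2-\gamma_n)/\theta_n\to c_1$, conditions (C1)–(C4) hold with the prescribed constants, and $\{x_n\}$ is unbounded. $\square$

**Corollary 3.3.** *Let $S\ne\emptyset$, and assume (C1)–(C4) with $w_1=w_2$. Then $x_n\to z$ in each of the following cases:*

(i) *$A$ and $B$ are subdifferentials, and $\gamma_n,\sigma_n\le2-c\alpha_n$ for large $n$, where $c>1+q$;*

(ii) *the step sizes are constant, $(2-\sigma_n)/\alpha_n\to\infty$, and $\gamma_n\le2-c\alpha_n$ for large $n$, where $c>1-\sqrt{1-q^2}$.*

*Each statement is false when $c$ equals the stated bound.*

*Proof.* In (i), $c_1,c_2\ge c/2$, so $\Phi\ge\min\{1,c-1\}-q>0$, and Theorem 3.1 applies. For $c_1=c_2=(1+q)/2$ we have $\Phi(\pi/2,\pi/2)=0$. Step 3 of the preceding proof then gives a counterexample with normal cones.

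In (ii), put $c_*=1-\sqrt{1-q^2}$, $t=\cos\varphi$ and $t_*=q/(2-c_*)<1$. Then
$$2\Phi(\varphi,0)\ge(2-c)t^2-2qt+c=(2-c_*)(t-t_*)^2+(c-c_*)(1-t^2),$$
with equality if $c_1=c/2$. For $c>c_*$ this is positive on $[0,1]$, and Theorem 3.1 applies. For $c=c_*$ it vanishes at $t_*$, and the same Step 3 gives a counterexample. $\square$

**Remark 3.4.** Case (i) includes $\gamma_n=2(1-\alpha_n)$ and $\sigma_n=2(1-\lambda_n)$, that is,
$$x_{2n+1}=\alpha_nf(x_{2n})+(1-\alpha_n)R^A_{\beta_n}x_{2n},\qquad x_{2n}=\lambda_nf(x_{2n-1})+(1-\lambda_n)R^B_{\mu_n}x_{2n-1}.$$
The reflected iterates themselves converge to $z$, with no upper bound on the step sizes and no condition on their variation.

In case (ii), a round need not be nonexpansive. On $\mathbb R$, take $A=N_{\{0\}}$, $B=0$, $f(x)=1-q|x|$, $\lambda_n=\alpha_n$ and $\gamma_n=2-c\alpha_n$. The left derivative of round $n$ at $0$ has modulus $1+(2q-c)\alpha_n+O(\alpha_n^2)$. This exceeds 1 for large $n$ whenever $c_*<c<2q$.

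Finally, we find the limit when both gaps have the order of the weights. Neither (H2) nor a common zero is needed. For constant step sizes, let
$$\mathcal C=\{(X,Y):Y=R^A_\beta X,\ X=R^B_\mu Y\}=\{(p+a,p-a):a\in\beta Ap,\ -a\in\mu Bp\}.$$
This is the fixed point set of the nonexpansive map $(X,Y)\mapsto(R^B_\mu Y,R^A_\beta X)$, so it is closed and convex.

**Theorem 3.5.** *Let $A$ and $B$ be maximal monotone, $\beta_n\equiv\beta$, $\mu_n\equiv\mu$, $e_n=e'_n=0$ and $(\beta A+\mu B)^{-1}(0)\ne\emptyset$. Assume (C1)–(C3), where $c_1$ and $c_2$ are finite limits satisfying*
$$\kappa:=\min\{c_1,2w_1\}+\min\{c_2,2w_2\}-1-q>0.$$
*Then $(x_{2n},x_{2n+1})$ converges strongly to the unique $(X,Y)\in\mathcal C$ such that*
$$\langle U,Y'-Y\rangle+\langle V,X'-X\rangle\le0\quad\text{for all }(X',Y')\in\mathcal C, \tag{3.8}$$
*where $U=\frac{c_1}2(X-Y)+w_1(f(X)-X)$ and $V=\frac{c_2}2(Y-X)+w_2(f(Y)-Y)$.*

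*Proof. Step 1. Problem (3.8) has a unique solution.*

Two points of $\mathcal C$ satisfy $\|X-X'\|=\|Y-Y'\|=:d$. Put $\nu=\frac14\|(X-X')-(Y-Y')\|^2\in[0,d^2]$. Then $\langle X-X',Y-Y'\rangle=d^2-2\nu$, and
$$\langle U-U',Y-Y'\rangle+\langle V-V',X-X'\rangle\le-(1-q)d^2-(c_1+c_2-2)\nu\le-\kappa d^2.$$
So $G(X,Y)=-(V,U)$ is Lipschitz and strongly monotone on $\mathcal C$. For small $t>0$, the map $P_{\mathcal C}(I-tG)$ is a contraction of $\mathcal C$. Its fixed point is the unique solution.

*Step 2. Convergence.*

The half-step (1.2) applies the map
$$T_n=\alpha_nf+(1-\alpha_n-\gamma_n/2)I+(\gamma_n/2)R^A_\beta.$$
Its Lipschitz constant is at most
$$\alpha_nq+|1-\alpha_n-\gamma_n/2|+\gamma_n/2=1+\theta_n\big(w_1(1+q)-\min\{c_1,2w_1\}+o(1)\big),$$
and $T_nX=Y+\theta_nU+o(\theta_n)$. The analogous statements hold for (1.3), and the product of the two Lipschitz bounds is $1-\kappa\theta_n+o(\theta_n)$. For large $n$ we get
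$$\|x_{2n+1}-Y\|\le(1-\kappa\theta_n/2)\|x_{2n-1}-Y\|+O(\theta_n),$$
so $\{x_n\}$ is bounded. Applying (2.1) twice gives
$$\|x_{2n+1}-Y\|^2\le(1-2\kappa\theta_n)\|x_{2n-1}-Y\|^2+\theta_nt_n,$$
where $t_n=2\langle U,x_{2n+1}-Y\rangle+2\langle V,x_{2n}-X\rangle+o(1)$.

Since $\gamma_n,\sigma_n\to2$, each half-step differs from the corresponding reflection by $o(1)$. If $x_{2n+1}\not\to Y$, then Lemmas 2.3 and 2.4 produce a weak limit of means $(X',Y')\in\mathcal C$ with $\langle U,Y'-Y\rangle+\langle V,X'-X\rangle>0$. This contradicts (3.8). Hence $x_{2n+1}\to Y$, and $x_{2n}\to R^B_\mu Y=X$. $\square$

**Corollary 3.6.** *In Theorem 3.5, let $f\equiv u$, $q=0$, $\lambda_n=\alpha_n$ and $\gamma_n=\sigma_n=2-c\alpha_n$ with $c>1$. Then $x_{2n}\to p+a$ and $x_{2n+1}\to p-a$, where $(p,a)$ minimizes*
$$\|p-u\|^2+(c-1)\|a\|^2\quad\text{subject to}\quad a\in\beta Ap,\ \ -a\in\mu Bp.$$

*Proof.* Here $\kappa=\min\{c,2\}-1>0$, $U+V=u-p$ and $V-U=-(c-1)a$. So (3.8) is the optimality condition of this convex problem. $\square$

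**Remark 3.7.** The value $c=2$ in Corollary 3.6 can also be deduced from the classical Halpern theorem [12] in $H\times H$. At the excluded value $c=1$, with $u=0$ and normal cones, the half-steps become $(2-\alpha_n)P_C-I$. These are the modified reflectors of Aragón Artacho and Campoy [1].
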